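# Determinantal ensembles with interactions of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a determinantal measure, with an arbitrary kernel, whose support consists of all $m$-point subsets of an $N$-point set. We prove that if its particles interact only in pairs, $3\le m\le N-3$ and $N\ge7$, then it is a product of two Vandermonde determinants and a one-particle weight. The same holds if at most $k$ particles interact at a time, $k<m<N-k$ and $N\ge 2k\,4^{k^2}$. We deduce that a real symmetric kernel on a countable set has the Christoffel–Darboux form, provided that its process has infinitely many particles and holes, and that its conditional measures on finite sets have supports of the above kind and interactions of bounded order.

## Introduction

Borodin [B2] computed the distribution of the holes of a discrete orthogonal polynomial ensemble in two ways. One computation uses the fact that the probability of a configuration is a product over pairs of particles. The other uses the fact that the correlation functions are determinants. The two answers are reconciled by a duality of orthogonal polynomials, see also [dBS]. We ask for which ensembles both computations are available, and whether new ones appear if the particles may interact in triples, quadruples, and so on.

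Let $X$ be an ordered set of $N$ points and $X^{(m)}$ the set of its $m$-point subsets. We say that a function $f$ on $X^{(m)}$ has *order at most $k$* if
$$
f(A)=\prod_{B\subset A,\ |B|\le k}W(B)
$$
with nonzero complex numbers $W(B)$. Thus hard-core interactions are excluded throughout. The known determinantal measures of order at most 2 are
$$
\mu(A)=\operatorname{const}\prod_{x\in A}w(x)\prod_{x,y\in A,\ x<y}(z_x-z_y)(z'_x-z'_y),\tag{1}
$$
see [Mu], [B1], [CR]. We prove that, in the ranges given in the abstract, there are no others, of order 2 or of order $k$.

In §1 and §2 we prove the underlying statements about minors, for pairs and for higher orders. The geometry used in §1 (conics, rational normal curves, the Gale transform) is classical, see [EP], [CGMS]. A tropical relative of Theorem 1 is the description of quadratic M-convex functions by tree metrics [HM].

In §3 we pass to probability measures. For real symmetric kernels the answer is exactly the class of ensembles studied in [B2]. For $N\ge7$ and $3\le m\le N-3$ we also get a test: a pair interaction is determinantal if and only if its matrix has rank at most 4. Determinantal processes were compared with Gibbs and Markov random fields in [GY] and [KT], and general tests of determinantality are discussed in [GP]. We know of no earlier converse to (1).

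In §4 we treat infinite spaces, where the restriction on $N$ disappears. Bufetov [Bu] proved that, for a class of processes with integrable kernels, the conditional measures are orthogonal polynomial ensembles. Theorem 8 is a converse in the discrete real symmetric setting. Integrability was derived from a different hypothesis, a division property of the range of the kernel, in [BR].

In §5 we give examples. They show that the bound $N\ge7$ is sharp, and that for even $k$ one needs at least $N\ge 2k+3$. We do not know the best bound for $k\ge3$.

## 1. Pair interactions

A *system of rank $m$* is a complex $m\times N$ matrix $p$, with columns $p(x)$, $x\in X$, all of whose maximal minors $p(A)$, $A\in X^{(m)}$, are nonzero. Two systems are *equivalent* if they differ by row operations and a rescaling of columns.

A system is *polynomial* if it is equivalent to $(z_x^i)_{0\le i<m,\,x\in X}$ for some distinct $z_x\in\mathbb C$. In other words, the points $p(x)\in\mathbb P^{m-1}$ lie on a rational normal curve.

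The *dual* system $p^*$ has rank $N-m$, and its rows span the kernel of $p$.

**Theorem 1.** *Let $p,q$ be systems of rank $m$, where $3\le m\le N-3$. The function $f(A)=p(A)q(A)$ has order at most 2 if and only if either both systems are polynomial, or $N=6$ and $q$ is equivalent to $p^*$.*

We first record three operations which preserve the property "$f$ has order at most $k$". This property says that $f$ is the exponential of a polynomial of degree at most $k$ in the occupation numbers $n_x\in\{0,1\}$.

*Restriction* to a subset of $X$ sets some of the $n_x$ equal to 0.

*Projection* from $D\subset X$, $|D|<m$, replaces $p$ by the system $p/D$ formed by the images of the vectors $p(x)$, $x\notin D$, in $\mathbb C^m/\operatorname{span}p(D)$. Up to a constant factor, it sets $n_x=1$ on $D$.

*Duality* replaces $n_x$ by $1-n_x$, because $p^*(X\setminus A)=\operatorname{const}\cdot p(A)\prod_{x\in A}\epsilon_x$ with alternating signs $\epsilon_x$. The dual of a polynomial system is polynomial with the same $z_x$. As in [B2], this comes from Lagrange interpolation:
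$$
\sum_{x\in X}\frac{z_x^r}{\prod_{y\ne x}(z_x-z_y)}=0,\qquad 0\le r\le N-2 .
$$

For $C\in X^{(m-2)}$ let $[Cxy]$ be the determinant whose columns are the vectors of $C$ followed by $p(x)$ and $p(y)$. For distinct $a,b,c,d\notin C$ we have the cross-ratio
$$
\lambda_p(abcd\,|\,C)=\frac{[Cac][Cbd]}{[Cad][Cbc]},\qquad
1-\lambda_p(abcd\,|\,C)=-\frac{[Cab][Ccd]}{[Cad][Cbc]}.\tag{2}
$$
The second equality is the Plücker relation. Bring $p$ to the form $(I\,|\,T)$, with the unit matrix in the columns $C\cup\{a,b\}$. Then
$$
\lambda_p(abcd\,|\,C)=\frac{T_{ad}T_{bc}}{T_{ac}T_{bd}}.\tag{3}
$$
Since $p^*=(-T^t\,|\,I)$, it follows that
$$
\lambda_p(abcd\,|\,C)=\lambda_{p^*}(abcd\,|\,C^*),\qquad C^*=X\setminus(C\cup\{a,b,c,d\}).\tag{4}
$$

The next lemma is a form of Steiner's construction of rational normal curves.

**Lemma 2.** *Let $3\le m\le N-3$. Two systems with the same cross-ratios are equivalent. A system is polynomial if and only if its cross-ratios do not depend on $C$.*

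*Proof.* By (3), the cross-ratios determine $T$ up to a rescaling of rows and columns. This proves the first claim. For a polynomial system, (2) is the usual cross-ratio of $z_a,z_b,z_c,z_d$.

Conversely, suppose that $\lambda_p(abcd\,|\,C)=\lambda(abcd)$. Any five points of $X$ avoid some $C$, so the values of $\lambda$ on them are the cross-ratios of five distinct points of $\mathbb P^1$.

Fix $a,b,c$ and distinct $z_a,z_b,z_c$. Define the other $z_x\in\mathbb P^1$ by requiring that $z_a,z_b,z_c,z_x$ have cross-ratio $\lambda(abcx)$. The sets $\{a,b,c,x,y\}$ show that $z$ is injective, and that its cross-ratios agree with $\lambda$ on all quadruples containing at least two of $a,b,c$.

Agreement on two quadruples of a five-point set implies agreement on all of its quadruples. Applying this twice, we reach the quadruples containing one of $a,b,c$, and then those containing none. A Möbius transformation makes all $z_x$ finite, and the first claim completes the proof. ∎

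*Proof of Theorem 1.* Let $f$ have order at most 2, with pair factors $W_{xy}$. By (2),
$$
\lambda_p\lambda_q=\frac{W_{ac}W_{bd}}{W_{ad}W_{bc}},\qquad
(1-\lambda_p)(1-\lambda_q)=\frac{W_{ab}W_{cd}}{W_{ad}W_{bc}}.\tag{5}
$$
Hence $\lambda_p(abcd\,|\,C)$ and $\lambda_q(abcd\,|\,C)$ are the two roots of a quadratic equation which does not depend on $C$.

First let $m=3$. The unique conic through $p(a),p(b),p(c),p(d),p(e)$ has the equation
$$
[xac][xbd]=\lambda_p(abcd\,|\,e)\,[xad][xbc].
$$
Therefore $\lambda_p(abcd\,|\,e)=\lambda_p(abcd\,|\,e')$ if and only if the six points lie on a conic.

Take a seven-point set $Y\subset X$, and call $y\in Y$ bad if $p(Y\setminus\{y\})$ does not lie on a conic. Suppose that $e,e',e''$ are bad, and let $a,b,c,d$ be the other points of $Y$. Then the cross-ratios with $C=\{e\},\{e'\},\{e''\}$ are three distinct roots of a quadratic equation, which is impossible. So at least two points are not bad. The two corresponding conics share five points and hence coincide. Thus $p(Y)$ lies on a conic.

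Now let $N\ge7$ and let $m$ be arbitrary. By duality we may assume that $N-m\ge4$. Let $C=D\cup\{e\}$ and $C'=D\cup\{e'\}$ avoid $a,b,c,d$. The systems $p/D$ and $q/D$ have rank 3 and at least seven points, so the preceding argument gives
$$
\lambda_p(abcd\,|\,C)=\lambda_p(abcd\,|\,C').
$$
Any two sets $C$ are connected by such exchanges. By Lemma 2, $p$ is polynomial, and by symmetry so is $q$.

Let $N=6$, so that $m=3$. If $p$ is polynomial, then so is $q$, by (5) and Lemma 2. Otherwise $\lambda_p(abcd\,|\,e)\ne\lambda_p(abcd\,|\,e')$ for every labelling of $X$, and these two numbers are the roots of our equation. Using (4), we get
$$
\lambda_q(abcd\,|\,e)=\lambda_p(abcd\,|\,e')=\lambda_{p^*}(abcd\,|\,e).
$$
Thus $q$ is equivalent to $p^*$.

Conversely, two polynomial systems give a function of the form (1). In the exceptional case, $f(A)$ equals $p(A)p(X\setminus A)$ up to a constant and one-particle factors. It remains to use the following observation:
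$$
\text{if } N=2m,\ m \text{ is odd, and } g(A)=g(X\setminus A)\ne0,\ \text{then } g \text{ has order at most } m-1.\tag{6}
$$
Indeed, on $X^{(m)}$ the indicator of the pair $\{A,X\setminus A\}$ equals $\prod_{x\in A}n_x+\prod_{x\in A}(1-n_x)$, and the terms of degree $m$ cancel. ∎

## 2. Interactions of higher order

**Theorem 3.** *Let $k\ge3$, $k<m<N-k$ and $N\ge2k\,4^{k^2}$. If $p,q$ are systems of rank $m$ and $p(A)q(A)$ has order at most $k$, then $p$ and $q$ are polynomial.*

The inequalities for $m$ are necessary: if $m\le k$ or $N-m\le k$, every nonvanishing function has order at most $k$.

We use four standard facts about complex varieties.

(a) The common zero set of any family of polynomials of degree at most $d$ on $\mathbb C^n$ has at most $d^n$ irreducible components. To see this, impose the equations one at a time. By Bézout's inequality [He], the sum of $d^{\dim Z}\deg Z$ over the components $Z$ does not increase.

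(b) Every finite subset of an irreducible variety of positive dimension lies on an irreducible curve in that variety, see [CP, §1].

(c) An irreducible curve spanning $\mathbb P^r$ has degree at least $r$, with equality only for a rational normal curve [Ha, Lecture 18]. Any $r+1$ or fewer distinct points of a rational normal curve are linearly independent.

(d) If an irreducible curve of degree $d$ spans $\mathbb P^r$, $r\ge2$, then a general hyperplane meets it in $d$ distinct points, any $r$ of which are linearly independent [ACGH, Ch. III, §1].

*Proof of Theorem 3.* In Steps 1–4 we take $m=k+1$ and assume only that $N>k\,4^{k^2}$.

*Step 1: an identity on a curve.* After passing to equivalent systems, the first coordinates of all $p(x)$ and $q(x)$ are equal to 1. The other coordinates embed $X$ in $\mathbb C^{2k}$. For $t=(t',t'')\in\mathbb C^k\times\mathbb C^k$ put $p(t)=(1,t')$ and $q(t)=(1,t'')$, and set
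$$
F(t_0,\dots,t_k)=\det[p(t_0),\dots,p(t_k)]\cdot\det[q(t_0),\dots,q(t_k)].
$$
We claim that for any $2k+2$ points $t_i^0,t_i^1\in X$,
$$
\prod_{\varepsilon\ \mathrm{even}}F(t_0^{\varepsilon_0},\dots,t_k^{\varepsilon_k})
=\prod_{\varepsilon\ \mathrm{odd}}F(t_0^{\varepsilon_0},\dots,t_k^{\varepsilon_k}).\tag{7}
$$
Here $\varepsilon\in\{0,1\}^{k+1}$, and its parity is that of $\sum\varepsilon_i$.

If the points are distinct, every factor $W(B)$ with $|B|\le k$ occurs equally often on the two sides. If $t_i^0=t_i^1$, the two sides have the same factors. If two points with different lower indices coincide, both sides vanish. This proves the claim.

Both sides of (7) have degree at most $2^k$ in each point. Let $V\supset X$ be the common zero set of all polynomials of degree at most $2^k$ which vanish on $X$. Extending (7) in one point at a time, we see that it holds for all $t_i^0,t_i^1\in V$.

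By (a), $V$ has at most $4^{k^2}$ components. One of them contains $k+1$ points of $X$, and by (b) these points lie on an irreducible curve $\Gamma\subset V$. In particular, both $p(\Gamma)$ and $q(\Gamma)$ span $\mathbb C^{k+1}$. Let $\Gamma_p,\Gamma_q\subset\mathbb P^k$ be the closures of the two images. They are irreducible curves, and each differs from the corresponding image by a finite set.

*Step 2: zeros of $F$.* Call a tuple of points *free* if its $p$-vectors are linearly independent and its $q$-vectors are linearly independent. We claim:

$(*)$ *If $t_0,\dots,t_k\in V$ and every $k$ of these points form a free tuple, then $F(t_0,\dots,t_k)\ne0$.*

Put $t_i^0=t_i$ and let $(t_0^1,\dots,t_k^1)$ run over the irreducible variety $\Gamma^{k+1}$. A factor of (7) with $\varepsilon\ne0$ contains at most $k$ of the $t_i$. Their $p$-vectors can be completed to a basis by vectors from $p(\Gamma)$, and likewise for $q$. So neither determinant in this factor vanishes identically.

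By irreducibility, at some point of $\Gamma^{k+1}$ all factors with $\varepsilon\neq0$ are nonzero. The right-hand side of (7) is then nonzero, and hence so is the factor with $\varepsilon=0$.

*Step 3: $\Gamma_p$ and $\Gamma_q$ are rational normal curves.* Suppose that $\deg\Gamma_p\ge k+1$. By (d), a general hyperplane $H$ contains points $p(t_0),\dots,p(t_k)$ with $t_i\in\Gamma$, any $k$ of which span $H$.

The tuples in $\Gamma^k$ with dependent $q$-vectors form a subset of dimension at most $k-1$, while the hyperplanes form a family of dimension $k$. So a general $H$ is not spanned by the $p$-vectors of such a tuple. Thus every $k$ of the $t_i$ are free. But $F(t_0,\dots,t_k)=0$, which contradicts $(*)$.

By (c), $\Gamma_p$ is a rational normal curve. The same argument applies to $\Gamma_q$.

*Step 4: these curves contain all the points.* Suppose that $x\in X$ and $p(x)\notin\Gamma_p$. Project $\Gamma_p$ from $p(x)$. The image spans $\mathbb P^{k-1}$, so its degree is at least $k-1$. This degree also divides $k$. Since $k\ge3$, it equals $k$.

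Apply (d) to the image. A general hyperplane $H$ through $p(x)$ contains distinct points $p(t_1),\dots,p(t_k)$ with $t_i\in\Gamma$, and any $k-1$ of them together with $p(x)$ span $H$.

The tuples in $\Gamma^{k-1}$ whose $q$-vectors together with $q(x)$ are dependent form a subset of dimension at most $k-2$. The hyperplanes through $p(x)$ form a family of dimension $k-1$. Hence, for general $H$, the point $x$ and any $k-1$ of the $t_i$ form a free tuple.

As $k-1\ge2$, this implies that the points $q(t_1),\dots,q(t_k)$ are distinct. By Step 3 and (c), the tuple $t_1,\dots,t_k$ is free as well. But $F(x,t_1,\dots,t_k)=0$, which again contradicts $(*)$. Thus $p$ is polynomial, and by symmetry so is $q$.

*Step 5: arbitrary $m$.* By duality we may assume that $m\le N/2$. Let $C,C'\in X^{(m-2)}$ avoid $a,b,c,d$ and differ by one exchange. Choose $D\subset C\cap C'$ with $|D|=m-k-1$.

The systems $p/D$ and $q/D$ have rank $k+1$ and more than $N/2\ge k\,4^{k^2}$ points. They are therefore polynomial. It follows that the cross-ratios of $p$ at $C$ and at $C'$ coincide, and likewise for $q$. Lemma 2 completes the proof. ∎

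## 3. Probabilistic interpretation

A probability measure on the subsets of $X$ is *determinantal* with kernel $K$ if, for every $A$, the random set contains $A$ with probability $\det K_A$. Here $K$ is any complex matrix and $K_A=[K(x,y)]_{x,y\in A}$.

**Proposition 4.** *Let $1\le m\le N-2$, and let $\mu$ be a strictly positive probability measure on $X^{(m)}$. It is determinantal if and only if $\mu(A)=p(A)q(A)$ for two systems of rank $m$. If the kernel is Hermitian, one can take $q=\bar p$. If it is real symmetric, one can take $q=p$ real.*

*Proof.* The "if" part is standard [B1]. The Cauchy–Binet formula gives $\det(qp^t)=1$. For $K=p^t(qp^t)^{-1}q$ and $S=\operatorname{diag}(s_x)$ it also gives
$$
\det(I+SK)=\det\bigl(q(I+S)p^t\bigr)=\sum_A\mu(A)\prod_{x\in A}(1+s_x).
$$
Comparing coefficients, we see that $K$ is a kernel of $\mu$.

Conversely, let $K$ be any kernel of $\mu$. Its principal minors of size $m$ are nonzero, and the larger ones vanish. We show that $\operatorname{rank}K=m$.

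Let $|Y|=m+2$, and suppose that the singular matrix $K_Y$ has rank $m+1$. Its adjugate is then $uv^t$, where $u$ and $v$ are nonzero right and left null vectors. Each of them has at most one zero coordinate, since otherwise a principal submatrix of size $m$ would be singular. As $|Y|\ge3$, we have $u_yv_y\ne0$ for some $y$. But $u_yv_y$ is a principal minor of size $m+1$, a contradiction.

So every such $K_Y$ has rank $m$. Hence all minors bordering a fixed $K_A$ with $|A|=m$ vanish, and $K$ has rank $m$. Writing $K=p^tq$, we get $\mu(A)=\det K_A=p(A)q(A)$. A Hermitian kernel is positive semidefinite, because its principal minors are nonnegative. This gives the last two claims. ∎

**Theorem 5.** *Let $\mu$ be a strictly positive determinantal measure on $X^{(m)}$ of order at most $k$, where $2\le k<m<N-k$. Assume that $N\ge7$ if $k=2$, and that $N\ge2k\,4^{k^2}$ if $k\ge3$. Then $\mu$ has the form (1), with complex $w$ and injective $z,z':X\to\mathbb C$.*

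*If the kernel is Hermitian, one can take $z'=\bar z$ and $w>0$. If it is real symmetric, one can also take $z$ real, so that $\mu$ is an orthogonal polynomial ensemble on the set $z(X)\subset\mathbb R$.*

*Proof.* Combine Proposition 4 with Theorems 1 and 3. In the real case all cross-ratios are real, so the $z_x$ in Lemma 2 can be chosen real. ∎

**Corollary 6.** *Let $N\ge7$ and $3\le m\le N-3$. Let $w>0$, and let $W$ be a symmetric matrix with zero diagonal and positive off-diagonal entries. The probability measure*
$$
\mu(A)=\operatorname{const}\prod_{x\in A}w(x)\prod_{x,y\in A,\ x<y}W_{xy},\qquad A\in X^{(m)},
$$
*is determinantal if and only if $\operatorname{rank}W\le4$.*

*Proof.* By Proposition 4 and Theorem 5, it suffices to show that $\mu$ has the form (1) if and only if $\operatorname{rank}W\le4$. This part of the argument also works for $N=6$.

Suppose that $\mu$ has the form (1). For $x\neq y$ put $R_{xy}=W_{xy}/\bigl((z_x-z_y)(z'_x-z'_y)\bigr)$. By (5), $R_{ac}R_{bd}=R_{ad}R_{bc}$ for distinct $a,b,c,d$. Hence, for fixed $a$, the quantity $R_{ax}R_{ay}/R_{xy}$ does not depend on $x,y$. Call it $g_a^2$ and put $g_x=R_{ax}/g_a$. Then
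$$
W_{xy}=g_xg_y(z_x-z_y)(z'_x-z'_y)\tag{8}
$$
for all $x,y$, and this matrix has rank at most 4.

Conversely, a symmetric matrix of rank at most 4 is a Gram matrix of vectors in $\mathbb C^4$ with respect to any nondegenerate symmetric bilinear form. Take the form $\det\otimes\det$ on $\mathbb C^2\otimes\mathbb C^2$. Since $W_{xx}=0$, the vectors are decomposable, say $u_x\otimes v_x$. Thus $W_{xy}=\det(u_x,v_x)$-free expression $\det(u_x,u_y)\det(v_x,v_y)$, which is (8) in a generic basis of $\mathbb C^2$. ∎

In particular, within this range determinantality depends neither on $w$ nor on the number of particles.

## 4. Infinite spaces

We first consider finitely many particles in a continuous space. Here no order strictly between 2 and $m$ occurs.

**Theorem 7.** *Let $(S,\nu)$ be a $\sigma$-finite measure space, $m\ge3$, and let $p,q:S\to\mathbb C^m$ be measurable. Suppose that $f(x_1,\dots,x_m)=\det[p(x_i)]\det[q(x_i)]$ is nonzero almost everywhere, and that*
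$$
f(x_1,\dots,x_m)=\prod_{i=1}^mW(x_1,\dots,\widehat{x_i},\dots,x_m)\quad\text{a.e.}
$$
*for a symmetric measurable function $W$ of $m-1$ variables. Then there are measurable $w,z,z':S\to\mathbb C$ such that*
$$
f=\prod_iw(x_i)\prod_{i<j}\bigl(z(x_i)-z(x_j)\bigr)\bigl(z'(x_i)-z'(x_j)\bigr)\quad\text{a.e.}
$$

*Proof.* We may assume that $\nu$ is a probability measure. Put $k=m-1$ and $N=2k\,4^{k^2}$. For almost every $(x_1,\dots,x_N)$, the vectors $p(x_i)$ and $q(x_i)$ form two systems to which Theorem 1 or Theorem 3 applies. So the points $p(x_i)$ lie on a rational normal curve.

Such a curve is determined by any $m+2$ of its points [Ha, Theorem 1.18]. Fixing $x_1,\dots,x_{N-1}$ by Fubini's theorem, we obtain one curve which contains $p(x)$ for almost every $x$.

The preimage of each point of this curve is a null set, since $f\neq0$ almost everywhere. Hence, after a fixed linear transformation, $p(x)=c(x)\,(1,z(x),\dots,z(x)^{m-1})$ almost everywhere, with measurable $c$ and $z$. The same holds for $q$. ∎

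Now let $X$ be countable, and let $\mathbb P$ be a determinantal measure on its subsets $\omega$. For finite $\Lambda\subset X$, denote by $\mathbb P_\Lambda^\omega$ the conditional distribution of the configuration in $\Lambda$ given $\omega\setminus\Lambda$.

**Theorem 8.** *Let $\mathbb P$ have a real symmetric kernel $K$, and let $\omega$ and $X\setminus\omega$ be almost surely infinite. Suppose that there is a $k$ such that, for every finite $\Lambda$ and almost every $\omega$, the measure $\mathbb P_\Lambda^\omega$ is concentrated on one set $\Lambda^{(m)}$, is strictly positive there, and has order at most $k$.*

*Then there is a nonrandom injection $z:X\to\mathbb R$ such that, almost surely, every $\mathbb P_\Lambda^\omega$ is an orthogonal polynomial ensemble on $z(\Lambda)$. Moreover, for some real functions $\varphi,\psi$ on $X$,*
$$
K(x,y)=\frac{\varphi(x)\psi(y)-\psi(x)\varphi(y)}{z_x-z_y},\qquad x\ne y.
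$$

*Proof.* We use two known results. A determinantal measure with a Hermitian kernel on a countable set has a trivial tail $\sigma$-algebra [Ly, Theorem 7.15]. Two real symmetric kernels with the same principal minors are conjugate by a diagonal matrix with entries $\pm1$, see [ES], [St].

Conditioning on a site $b$ being occupied, or empty, replaces $K$ by
$$
K(x,y)-\frac{K(x,b)K(b,y)}{K(b,b)},\qquad\text{or}\qquad K(x,y)+\frac{K(x,b)K(b,y)}{1-K(b,b)},
$$
respectively. So conditioning on finitely many sites gives a determinantal measure with a real symmetric kernel. The entries of such a kernel lie in $[-1,1]$. By martingale convergence and compactness, $\mathbb P_\Lambda^\omega$ almost surely has a real symmetric kernel too.

Take finite sets $\Lambda_n\uparrow X$. Almost surely, the numbers of particles and of holes in $\Lambda_n$ tend to infinity. By Theorem 5, for large $n$ the measure $\mathbb P^\omega_{\Lambda_n}$ is an orthogonal polynomial ensemble with some real nodes $z_x^{(n)}$.

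The cross-ratio $\lambda$ of four nodes is determined by the measure, because (2) expresses $\lambda^2$ and $(1-\lambda)^2$ as ratios of probabilities. Further, $\mathbb P^\omega_{\Lambda_n}$ is obtained from $\mathbb P^\omega_{\Lambda_{n+1}}$ by conditioning, which changes the weight but not the nodes. Hence each cross-ratio is eventually constant in $n$. Its limit is tail measurable and therefore nonrandom.

Normalizing three nodes, we obtain a nonrandom injection $z:X\to\mathbb{RP}^1$. Since $X$ is countable, a real Möbius transformation makes all its values finite. Every $\mathbb P_\Lambda^\omega$ is obtained by conditioning some $\mathbb P^\omega_{\Lambda_n}$, so the first claim follows.

By reverse martingale convergence and tail triviality, the correlation functions of $\mathbb P_{\Lambda_n}^\omega$ converge almost surely to those of $\mathbb P$. Fix a typical $\omega$, and let $K_n$ be the kernel of $\mathbb P_{\Lambda_n}^\omega$ given by [B2, Proposition 3]. By the Christoffel–Darboux formula, the matrix $(z_x-z_y)K_n(x,y)$ has rank at most 2.

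A subsequence of the $K_n$ converges entrywise to a real symmetric kernel with the same principal minors as $K$. This limit is conjugate to $K$ by a diagonal matrix of signs. So the real skew-symmetric matrix $(z_x-z_y)K(x,y)$ has rank at most 2, which is the second claim. ∎

## 5. Examples

### 5.1. Two orthonormal bases

Let $m\ge3$ be odd, $N=2m$, and $p=(I\,|\,U)$. Here $U$ is a unitary matrix with no zero minors, such that $U_{11}U_{22}/(U_{12}U_{21})$ is not real. A generic unitary matrix has both properties. The measure $\mu(A)=2^{-m}|p(A)|^2$ is determinantal, with the Hermitian kernel $\frac12p^t\bar p$.

We can take $p^*=(I\,|-\bar U)$, which is equivalent to $\bar p$. It follows that $\mu(A)=\mu(X\setminus A)$, so particles and holes have the same distribution. By (6), $\mu$ has order at most $k=m-1$.

The system $p$ is not polynomial. Otherwise $p$ and $p^*$ would have the same cross-ratios, and these would be real, contrary to (3). For $m\ge5$, Theorem 1 now shows that $\mu$ does not have order at most 2. Thus Theorem 5 fails for $N=2k+2$ and every even $k\ge4$.

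### 5.2. Six points

In the same construction take $m=3$ and $U_{rs}=3^{-1/2}e^{2\pi i rs/3}$. Each of the two bases has probability $1/8$, and each of the other 18 triples has probability $1/24$. This is the pair interaction with $W_{xy}=\sqrt3$ inside each basis and $W_{xy}=1$ between them.

The matrix $W$ has the eigenvalues $2\sqrt3\pm3$ and $-\sqrt3$, the last with multiplicity 4. Its rank is 6, so by the proof of Corollary 6 the measure is not of the form (1). Hence the bound $N\ge7$ in Theorem 5 and Corollary 6 is sharp, even for Hermitian kernels.

## References

[ACGH] E. Arbarello, M. Cornalba, P. Griffiths and J. Harris, *Geometry of algebraic curves I*, Springer, 1985.

[dBS] C. de Boor and E. B. Saff, Finite sequences of orthogonal polynomials connected by a Jacobi matrix, *Linear Algebra Appl.* **75** (1986), 43–55.

[B1] A. Borodin, Biorthogonal ensembles, *Nuclear Phys. B* **536** (1999), 704–732.

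[B2] A. Borodin, Duality of orthogonal polynomials on a finite set, arXiv:math/0101125.

[Bu] A. I. Bufetov, Conditional measures of determinantal point processes, *Funct. Anal. Appl.* **54** (2020), 7–20.

[BR] A. I. Bufetov and R. V. Romanov, Division subspaces and integrable kernels, *Bull. London Math. Soc.* **51** (2019), 267–277.

[CGMS] A. Caminata, N. Giansiracusa, H.-B. Moon and L. Schaffler, Equations for point configurations to lie on a rational normal curve, arXiv:1711.06286.

[CP] F. Charles and B. Poonen, Bertini irreducibility theorems over finite fields, *J. Amer. Math. Soc.* **29** (2016), 81–94.

[CR] T. Claeys and S. Romano, Biorthogonal ensembles with two-particle interactions, arXiv:1312.2892.

[EP] D. Eisenbud and S. Popescu, The projective geometry of the Gale transform, arXiv:math/9807127.

[ES] G. M. Engel and H. Schneider, Matrices diagonally similar to a symmetric matrix, *Linear Algebra Appl.* **29** (1980), 131–138.

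[GP] S. Gavrilova and L. Petrov, Tilted biorthogonal ensembles, Grothendieck random partitions, and determinantal tests, arXiv:2305.17747.

[GY] H.-O. Georgii and H. J. Yoo, Conditional intensity and Gibbsianness of determinantal point processes, *J. Stat. Phys.* **118** (2005), 55–84.

[Ha] J. Harris, *Algebraic geometry: a first course*, Springer, 1992.

[He] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24** (1983), 239–277.

[HM] H. Hirai and K. Murota, M-convex functions and tree metrics, *Japan J. Indust. Appl. Math.* **21** (2004), 391–403.

[KT] A. Kulesza and B. Taskar, Determinantal point processes for machine learning, *Found. Trends Mach. Learn.* **5** (2012), 123–286.

[Ly] R. Lyons, Determinantal probability measures, *Publ. Math. IHÉS* **98** (2003), 167–212.

[Mu] K. A. Muttalib, Random matrix models with additional interactions, *J. Phys. A* **28** (1995), L159–L164.

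[St] M. Stevens, Equivalent symmetric kernels of determinantal point processes, *Random Matrices Theory Appl.* **10** (2021), 2150027.

*Correction.* The formula in the last sentence of the proof of Corollary 6 is misprinted. It should read $W_{xy}=\det(u_x,u_y)\det(v_x,v_y)$.
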